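# Smooth and Robust Online Ensemble Forecasting Requires Exactly $2^kf+1$ Members

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ensemble mean inherits the temporal smoothness of the members but is not robust. The ensemble median is robust but not smooth. We ask whether an online aggregation rule can be both, and whether it helps to revise recent outputs, as in online learning with restart. Call an aggregate of $d$ time series *central* if, at every date, it lies in the range left after discarding the $f$ highest and $f$ lowest members. We prove that a central aggregate whose $k$-th differences are within a constant factor of those of the members, in $\ell^p$ for $1<p\le\infty$, can be computed online if and only if $d>2^kf$. Above this threshold, the optimal factor for $k\ge2$ has order $(d/(d-2^kf))^{1/p}$ and is attained without revision. At or below it, the factor grows at least polynomially in the ratio of the record length to the restart depth. The same threshold applies when $f$ members are arbitrarily faulty. The main tool is a finiteness principle for smooth selection on weighted trees, with the sharp finiteness number $2^k$.

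**Index Terms**—Ensemble forecasting, online learning with restart, robust aggregation, smooth selection.

## 1 Introduction

An ensemble forecast consists of $d$ time series, and its users usually want one. The two standard summaries fail in opposite ways. The mean is no rougher than the members are on average, but one runaway member can carry it outside the range of all the others. The median ignores such a member, but it switches between members when they cross. It can therefore have kinks even when every member is a straight line.

Xu, Tan, Zhou and Luo [1] cite the loss of temporal autocorrelation as a reason to replace the standard summaries. Their ORION framework uses a graph Laplacian penalty to make the predicted series consistent, and a restart strategy that revises the last $T$ rounds. These devices suggest a question they do not consider. *Is the roughness of the median a defect of that formula, or is it the price of being robust online? And does the right to backtrack lower the price?*

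A dimension count suggests one answer. Polynomials of degree less than $k$ form a $k$-dimensional space. If the members were such polynomials and were known in advance, the centerpoint theorem [2] would give a central polynomial whenever $d>(k+1)f$. We show that the true online threshold is exponential in $k$.

Our contributions are the following.

- For $d>2^kf$, we construct a central online rule that preserves smoothness of order $k$. It never revises an output, and it needs neither the record length nor a bound on the roughness of the members (Theorem 2).
- We derive the rule from a selection theorem on trees (Theorem 1), which also handles $f$ arbitrarily faulty members (Theorem 3).
- We prove matching lower bounds, valid for every fixed restart depth (Theorem 4). To mask one faulty member, three members are needed to keep slopes bounded, five to keep second differences bounded, and nine to keep third differences bounded.

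Section 2 discusses earlier work and Section 3 states the problem. Section 4 constructs the rule, and Section 5 extends it to faulty members. Section 6 proves optimality, and Section 7 concludes.

## 2 Related Work

### 2.1 Robust Aggregation

Discarding the $f$ extreme values on each side is a standard step in fault-tolerant agreement [3]. Its vector version rests on centerpoint-type theorems and has thresholds linear in the dimension [4]. These works do not control differences of the output over time.

Hu et al. [5] show that medians of smooth curves can fail to be smooth, and Juul et al. [6] show that date-by-date summaries can misrepresent an ensemble of curves. Online aggregation of multi-step forecasts has been studied through loss bounds [1], [7]. We know of no earlier result on when centrality and higher-order smoothness can be maintained together online.

### 2.2 Smooth Selection

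The closest results concern smooth functions constrained to pass through given convex sets. Fefferman, Israel and Luli [8] proved that such a function exists, with a constant loss in the $C^k$ norm, if one exists on every subset of a bounded number of points. Building on work of Shvartsman and of Bierstone and Milman, Jiang, Luli and O'Neill [9] reduced that number to $2^k$ for scalar functions on the line. These results use supremum norms and see all the data in advance.

Fefferman and Shvartsman [10] proved the corresponding principle for Lipschitz selections from any metric space into $\mathbb R^D$, with the sharp number $2^D$. Their proof passes through metric trees. It concerns first-order smoothness in a fixed norm.

Theorem 1 treats every order $k$ on a tree, which is what makes our rule online. It also allows a variable weight, which gives the $\ell^p$ bounds. Several ingredients are borrowed. Lemma 2 is a discrete, one-sided form of Hedberg's truncation argument [11]. Lemma 3 patches constants in the manner of Whitney [12]. Lemma 4 is dual to the Whitney convexity used in [8]. The pairing in Lemma 5 is Fourier–Motzkin elimination, and the weight in Theorem 2 comes from Rubio de Francia's iteration [13].

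## 3 Problem Formulation

Fix integers $k\ge1$, $f\ge1$ and $d>2f$, and an exponent $1<p\le\infty$. In round $n=1,\dots,N$, the members report real values $x_1(n),\dots,x_d(n)$. As in [1], they start from a common calibrated state. We model this by setting all members, and the aggregate $g$, to zero for $n\le0$.

Let $a(n)$ and $b(n)$ be the $(f+1)$-th smallest and $(f+1)$-th largest reports. A rule is **central** if it always has $a(n)\le g(n)\le b(n)$. It has **restart depth** $T$ if the final value of $g(n)$ depends only on reports up to round $n+T$. This covers both revising the last $T$ outputs and seeing the members $T$ dates ahead. A rule of depth $0$ is **online**.

Write $\nabla g(n)=g(n)-g(n-1)$, and take norms over $1\le n\le N$. The **inflation** of a rule is the least $\Lambda$ such that every ensemble satisfies

$$\|\nabla^kg\|_p\le\Lambda\,\mathcal R(x),\qquad \mathcal R(x)=\Big(\frac1d\sum_{i=1}^d\|\nabla^kx_i\|_p^p\Big)^{1/p}.\tag{1}$$

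For $p=\infty$, the average is replaced by a maximum. For $p=2$, the quantity $\|\nabla^kg\|_2^2$ is, apart from boundary terms, the quadratic form of the $k$-th power of the path Laplacian used in [1].

For $k=1$ the trimmed mean has inflation at most $(d/(d-2f))^{1/p}$, because sorting is a contraction in $\ell^p$. The difficulty begins at $k=2$.

**Example 1.** *Let $d=4$ and $f=1$. Two members follow the line $s$ and two follow $-s$, where $s=0$ is a future date. If the falling members are shifted to $-s\pm3$, a central aggregate must equal $s$ at $s=0,1$. If the rising members are shifted to $s\pm3$ instead, it must equal $-s$. Either shift can be made during the last $R$ rounds with second differences of order $R^{-2}$. By then the aggregate has a slope that is wrong for at least one of the two futures. Correcting it takes second differences of order $R^{-1}$.*

## 4 Online Central Time-series AVEraging (OCTAVE)

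An online rule is a function on the tree of all possible histories. We therefore study selection on a general tree and return to ensembles in Theorem 2.

### 4.1 Selection on a Tree

Let $V$ be a rooted tree containing a chain of $k$ nodes. Every node has finite depth and may have any number of children. Each $v\in V$ carries a nonempty interval $[a_v,b_v]$. We attach an infinite chain of ancestors above the root, and define functions on this extended tree.

Write $w\le v$ if $w$ is $v$ or an ancestor of $v$. Let $v_{-i}$ be the $i$-th ancestor of $v$, and set $\nabla h(v)=h(v)-h(v_{-1})$. The integer date $t(v)$ increases by one from parent to child, so polynomials in $t$ are functions on the tree.

A weight $U\ge0$, vanishing above the root, is **$\kappa$-regular** if

$$\sum_{i=0}^{L-1}U(v_{-i})\le\kappa L\,U(v)\qquad(v\in V,\ L=1,2,\dots).\tag{2}$$

Such a weight may jump upward but can only decay slowly. We fix one. Through Theorem 1, the constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $\kappa$.

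Let $Q_zh$ be the polynomial of degree less than $k$ that agrees with $h$ at $z,z_{-1},\dots,z_{-k+1}$. Comparing values at these nodes gives

$$Q_zh-Q_{z_{-1}}h=\nabla^kh(z)\binom{t-t(z)+k-1}{k-1}.\tag{3}$$

A **functional** is a finite sum $c(h)=\sum_{v\in V}c_vh(v)$. It has **order** $j$ if it annihilates the polynomials of degree less than $j$. If $c$ is supported on $\{v\ge z\}$, summing (3) gives

$$c(h)=c(Q_zh)+\sum_{w>z}\varphi_c(w)\nabla^kh(w),\qquad \varphi_c(w)=\sum_{v\ge w}c_v\binom{t(v)-t(w)+k-1}{k-1}.\tag{4}$$

Let $\beta(c)=\sum_v\min(c_va_v,c_vb_v)$, the least value of $c$ on functions that respect the intervals. Then $\beta(c)+\beta(c')\le\beta(c+c')$, with equality if $c_vc'_v\ge0$ for all $v$. Our hypothesis is

$$\beta(c)\le\sum_wU(w)|\varphi_c(w)|\quad\text{for all $c$ of order $k$ with at most $2^k$ nodes.}\tag{5}$$

By (4), this is necessary for a selection with $|\nabla^kg|\le U$. We show that it is sufficient up to a constant factor.

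### 4.2 Passing Between Two Obstacles

Fix $1\le m\le k$. For $z\le v$ define

$$\rho(z,v)=\sum_{z<w\le v}\binom{t(v)-t(w)+m-1}{m-1}U(w).$$

For general $v,v'$ with last common ancestor $z$, put $\rho(v,v')=\rho(z,v)+\rho(z,v')$. Enlarging a path cannot decrease $\rho$, and $\rho(v_{-1},v)=U(v)$.

**Lemma 1.** *There is a constant $K\ge1$ such that $\rho(v,v')\le K(\rho(v,w)+\rho(w,v'))$ for all $v,v',w$.*

*Proof.* Project $w$ onto the path from $v$ to $v'$. By monotonicity, it suffices to prove $\rho(z,v)\lesssim\rho(z,w)+\rho(w,v)$ for $z\le w<v$.

Let $e=t(v)-t(w)$. In the sum defining $\rho(z,v)$, the nodes after $w$ contribute $\rho(w,v)$. The nodes $w_{-i}$ with $i\ge e$ contribute $O(\rho(z,w))$. By (2), the remaining nodes contribute at most a constant times

$$e^{m-1}\sum_{i<e}U(w_{-i})\lesssim e^m\min_{w<w'\le v}U(w')\lesssim\rho(w,v).\qquad\square$$

Fix a smooth nondecreasing function $H$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

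**Lemma 2.** *Let $z\in V$ and $\lambda>0$. Put $F(v)=\rho(z,v)$ for $v\ge z$, and $F=0$ elsewhere. Then $\chi=H(F/\lambda)$ satisfies $|\nabla^m\chi|\lesssim U/\lambda$.*

*Proof.* Only nodes $v>z$ matter. If $F(v_{-m})\ge\lambda$ or $U(v)=0$, then $\nabla^m\chi(v)=0$. If $U(v)\ge\lambda$, use $|\nabla^m\chi|\le2^m$.

Otherwise $F(v)\lesssim\lambda$ by Lemma 1 and (2). Put $L=(\lambda/U(v))^{1/m}>1$. For $i<m$, the difference $\nabla^iF(v)$ is the sum defining $\rho(z,v)$ with $m-i$ in place of $m$. Splitting that sum at distance $L$ from $v$ gives

$$|\nabla^iF(v)|\lesssim L^{m-i}U(v)+L^{-i}F(v)\lesssim\lambda L^{-i}.$$

The same bound holds for $\nabla^mF(v)=U(v)$.

Let $\widetilde F$ be the polynomial of degree at most $m$ interpolating $F$ at $v_{-m},\dots,v$. Its $i$-th derivative is $O(\lambda L^{-i})$ on that interval. By the chain rule, the $m$-th derivative of $H(\widetilde F/\lambda)$ is $O(L^{-m})$ there. This derivative equals $\nabla^m\chi(v)$ at some point. □

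**Lemma 3.** *Let $\alpha:V\to[-\infty,\infty)$ and $\gamma:V\to(-\infty,\infty]$ each be finite somewhere, with $\alpha(v)-\gamma(v')\lesssim\rho(v,v')$ for all $v,v'$. There is a function $\psi$, constant on the root and its ancestors, such that for $v,w\in V$:*

1. *$\mu(v):=\min\{\psi(v)-\alpha(v),\ \gamma(v)-\psi(v)\}\ge0$;*
2. *$|\nabla^m\psi(v)|\lesssim U(v)$;*
3. *$|\psi(w)-\psi(v)|\lesssim\mu(v)+\rho(w,v)$.*

*Proof.* Rescale so that $\alpha(v)-\gamma(v')\le\rho(v,v')$. Define

$$A(z)=\sup_v\{\alpha(v)-2K\rho(z,v)\},\qquad B(z)=\inf_{v'}\{\gamma(v')+2K\rho(z,v')\}.$$

By Lemma 1, the second expression in braces exceeds the first by at least $K(\rho(z,v)+\rho(z,v'))$. Thus $A\le B$, and both are finite. Put $\delta=B-A$ and $y=(A+B)/2$.

The same inequality shows that nodes $v$ approaching the supremum satisfy $K\rho(z,v)\le\delta(z)+o(1)$. Using these nodes at $z'$ gives
$$A(z')\ge A(z)-2K\delta(z)-2K^2\rho(z,z').$$
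The symmetric bound holds for $B$. Hence, for a constant $C_*\ge1$,

$$\delta(z')+|y(z')-y(z)|\le C_*\big(\delta(z)+\rho(z,z')\big).\tag{6}$$

The definitions also give

$$\alpha(w)+\frac{\delta(z)}4\le y(z)\le\gamma(w)-\frac{\delta(z)}4\qquad\text{if }\rho(z,w)\le\frac{\delta(z)}{8K}.\tag{7}$$

*Construction.* Choose $\varepsilon>0$ small in terms of $K$ and $C_*$. Along each branch, let $z_0$ be the root, and let $z_{i+1}$ be the first node $w>z_i$ with $\rho(z_i,w)>\varepsilon\delta(z_i)$. Write $\delta_i=\delta(z_i)$ and $y_i=y(z_i)$. By Lemma 1,
$$\rho(z_{i-1},z_i)\le K\big(\varepsilon\delta_{i-1}+U(z_i)\big).$$
Set $\psi=y_0+\sum_{i\ge1}(y_i-y_{i-1})\chi_i$, where $\chi_i$ is chosen as follows.

- If $U(z_i)>\varepsilon\delta_{i-1}$, let $\chi_i$ be the indicator of $\{w\ge z_i\}$. By (6), $|y_i-y_{i-1}|\lesssim U(z_i)$. The jump affects $\nabla^m\psi$ at only $m$ consecutive dates, where $U\gtrsim U(z_i)$ by (2).
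- Otherwise $0<\rho(z_{i-1},z_i)\le2K\varepsilon\delta_{i-1}$. Applying (6) in both directions gives $0<\delta_{i-1}\le2C_*\delta_i$ and $\delta_i+|y_i-y_{i-1}|\le2C_*\delta_{i-1}$. Let $\chi_i$ be the function of Lemma 2 with $z=z_i$ and $\lambda=\varepsilon\delta_i$.

Branches that share a node give it the same value, so $\psi$ is well defined.

*Verification.* Each term has $m$-th difference $O(U)$. Since $\chi_i=1$ from $z_{i+1}$ onward, at most $m+1$ terms contribute at any node. This proves item 2.

Let $z_i$ be the last stopping node at or before $w$. Then $\rho(z_i,w)\le\varepsilon\delta_i$, so $\delta(w)$ and $\delta_i$ are comparable by (6). Either $\psi(w)=y_i$, or the second case holds and $\psi(w)$ lies between $y_{i-1}$ and $y_i$. In that case
$$\rho(z_{i-1},w)\le K(2K+2C_*)\varepsilon\delta_{i-1}\le\delta_{i-1}/(8K).$$
Thus (7) gives $\mu(w)\gtrsim\delta(w)\ge0$, and (6) gives $|\psi(w)-y(w)|\lesssim\delta(w)$. Item 1 follows. One more use of (6) gives item 3. □

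### 4.3 Algorithm

For real $r\ge1$, the **cone** $(z,r)$ consists of the nodes $v\ge z$ with $t(v)-t(z)\le r$. Let $\omega(z,r)$ be the infimum of $U$ on it. By (2),

$$\sum_{i<L}U(z_{-i})\le2\kappa L\,\omega(z,r)\qquad\text{for integers }L\ge r.\tag{8}$$

For $c$ supported in this cone, define the moments $M_i=c((t-t(z))^i)$. For a weight $W$, put $\|c\|_{z,W}=\sum_{w>z}W(w)|\varphi_c(w)|$. The **size** and **cost** of $c$ are

$$S_{z,r}(c)=\sum_{i<k}|M_i|r^{k-i}+\|c\|_{z,1},\qquad \Gamma_{z,r}(c)=\|c\|_{z,U}+\omega(z,r)S_{z,r}(c),$$

where $1$ denotes the constant weight.

For $0\le j<k$, we call $c$ a **$j$-atom at $(z,r)$** if it has order $j$, has at most $2^j$ nodes, and satisfies
$$M_j=\pm j!,\qquad S_{z,r}(c)\le2\,j!\,r^{k-j}.$$
The sign of $M_j$ is the sign of the atom. Atoms of both signs exist, because $\pm\nabla^j$ along a chain is an atom for large $r$.

A positive atom bounds the $j$-th difference of a selection from below, and a negative atom bounds it from above. With a constant $C_j$ fixed in Lemma 5, define

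$$\alpha(v)=\sup\{\beta(c)-C_j\Gamma_{v,r}(c)\},\qquad \gamma(v)=\inf\{-\beta(c)+C_j\Gamma_{v,r}(c)\}.\tag{9}$$

The supremum is over all $r\ge1$ and all positive $j$-atoms at $(v,r)$. The infimum is over the negative ones.

```
Input: tree V, intervals [a_v, b_v], regular weight U
Initialize: g = 0
for j = k-1, ..., 0 do
    Compute α and γ by (9) from the current intervals
    Compute ψ by Lemma 3 with m = k - j
    Choose G with ∇^j G = ψ
    Add G to g, and subtract G from both ends of each interval
end
Clip g to the original intervals
```
**Algorithm 1:** OCTAVE

### 4.4 Theoretical Analysis of OCTAVE

The algorithm establishes the following property of the current intervals, for $j=k,k-1,\dots,0$ in turn.

> $(P_j)$: Every $c$ of order $j$ with at most $2^j$ nodes, supported in a cone $(z,r)$, satisfies $\beta(c)\lesssim\Gamma_{z,r}(c)$.

The next lemma reduces this property to atoms.

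**Lemma 4.** *Let $c$ have order $j$ but not order $k$, and have at most $2^j$ nodes, all in the cone $(z,r)$. Then $c=c_1+c_2$, where $c_1,c_2$ are positive multiples of $j$-atoms at some $(z,r')$, and*
$$\beta(c)=\beta(c_1)+\beta(c_2),\qquad \Gamma_{z,r'}(c_1)+\Gamma_{z,r'}(c_2)\lesssim\Gamma_{z,r}(c).$$

*Proof.* Let $\eta\in(0,1)$ be a small constant depending on $k$. Take the least $R\ge r/\eta$ for which
$$Y:=\sum_{i<k}|M_i|R^{k-i}\ge\|c\|_{z,1}/\eta.$$
Then $Y\lesssim S_{z,r}(c)$. Put $s=(t-t(z))/R$ and $n_i=R^kc(s^i)/Y$. We have $n_i=0$ for $i<j$ and $\sum_{i<k}|n_i|=1$.

For $k\le i\le2k-2$, the coefficients of $Q_z(s^i)$ in powers of $s$ are $O(1/R)$, and $\nabla^ks^i=O(R^{-k})$ on the cone. So (4) gives $n_i=O(\eta)$, with a constant independent of $\eta$.

Consider the matrix $(n_{l+i})$, with rows $0\le l\le j$ and columns $0\le i<k$. First replace the entries with $l+i\ge k$ by zero. The rows are then nonzero, and their last nonzero entries lie in distinct columns. They are therefore independent. By compactness of the set of possible $(n_0,\dots,n_{k-1})$, the least singular value is bounded below in terms of $k$. For small $\eta$, this remains true of the original matrix.

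Hence there is a polynomial $\vartheta(s)$ of degree less than $k$, with bounded coefficients, such that
$$c(\vartheta s^l)=0\quad(l<j),\qquad R^kc(\vartheta s^j)/Y=1.$$
Fix a constant $\xi_0>0$ with $\xi_0|\vartheta|\le1/2$ on $[0,1]$. Choose $\xi\in\{\xi_0,\xi_0/2\}$ at distance at least $\xi_0/4$ from $|n_j|/2$. Let $c_1,c_2$ be the two functionals $h\mapsto c(\theta h)$ with $\theta=\frac12\pm\xi\vartheta$.

The multipliers are nonnegative on the support of $c$ and sum to one, so $\beta$ splits as claimed. Each piece has order $j$. Its moments satisfy $|M_i|R^{k-i}\lesssim Y$ for $i<k$, and $|M_j|R^{k-j}\gtrsim Y$.

To bound the norms of the pieces, let $W$ be $U$ or $1$. By (4), $\|c\|_{z,W}$ is the supremum of $c(h)$ over functions $h$ that vanish on $\{w\le z\}$ and have $|\nabla^kh|\le W$ after $z$. For such $h$, repeated summation and (2) give $|\nabla^ih|\lesssim R^{k-i}W$ on the cone. Therefore
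$$\nabla^k(\theta h)(w)=\sum_{i=0}^k\binom ki\nabla^ih(w)\,\nabla^{k-i}\theta(w_{-i})=O(W(w))$$
there. It follows that $\|c_l\|_{z,W}\lesssim\|c\|_{z,W}$ for $l=1,2$.

Thus each piece has size $S_{z,R}\lesssim Y\lesssim|M_j|R^{k-j}$. Replacing $R$ by $r'=CR$ divides every term of $S_{z,R}/R^{k-j}$, other than $|M_j|$, by at least $C$. For a large constant $C$, both pieces become positive multiples of atoms. The cost bound follows from $\omega(z,r')\le\omega(z,r)$. □

**Lemma 5.** *Suppose $(P_{j+1})$ holds. For a suitable constant $C_j$, pass $j$ of Algorithm 1 is well defined, satisfies $|\nabla^kG|\lesssim U$, and leaves intervals that satisfy $(P_j)$.*

*Proof.* Let $m=k-j$.

*The obstacles are compatible.* Take a positive atom $c$ at $(v,r)$ and a negative atom $c'$ at $(v',r')$. Let $z$ be the last common ancestor of $v$ and $v'$. Put $e=t(v)-t(z)$ and $e'=t(v')-t(z)$, and let $R=\max(r+e,r'+e')$. The sum $c+c'$ has order $j+1$ and at most $2^{j+1}$ nodes. Hence
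$$\beta(c)+\beta(c')\le\beta(c+c')\lesssim\Gamma_{z,R}(c+c').$$

The moments of $c$ about $v$ are zero for $i<j$ and $O(r^{i-j})$ for $j\le i<k$. Consequently $|\varphi_c(v_{-i})|\lesssim(r+i)^{m-1}$. Separating $i<r$ from $i\ge r$ and using (8), we get
$$\|c\|_{z,U}\lesssim\|c\|_{v,U}+r^m\omega(v,r)+\rho(z,v)\lesssim\Gamma_{v,r}(c)+\rho(z,v).$$
The same argument applies to $c'$. These moment and kernel bounds also give $S_{z,R}(c+c')\lesssim R^m$.

By symmetry, assume $R=r+e$. If $r\ge e$, then $R^m\omega(z,R)\lesssim r^m\omega(v,r)$, because one cone contains the other. If $r<e$, then $R^m\omega(z,R)\lesssim\rho(z,v)$, because $U\ge\omega(z,R)$ on the path from $z$ to $v$. Altogether, for some constant $C_j$,
$$\beta(c)+\beta(c')\le C_j\big(\Gamma_{v,r}(c)+\Gamma_{v',r'}(c')+\rho(v,v')\big).$$
With this constant in (9), we have $\alpha(v)-\gamma(v')\le C_j\rho(v,v')$. Lemma 3 applies, and $|\nabla^kG|=|\nabla^m\psi|\lesssim U$.

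*The atoms are satisfied.* Let $c$ be a positive atom at $(v,r)$. By (4) and the Newton form of $Q_vG$,

$$c(G)=\psi(v)+O\Big(\sum_{l=1}^{m-1}r^l|\nabla^l\psi(v)|+\|c\|_{v,U}\Big).\tag{10}$$

Take an integer $L\ge\max(r,m)$ and put $X=\mu(v)+L^m\omega(v,r)$. By Lemma 3 and (8), $|\psi-\psi(v)|\lesssim X$ on $v_{-L},\dots,v$.

Let $q$ be the polynomial of degree less than $m$ that agrees with $\psi$ at the last $m$ of these nodes. Summing $\nabla^m\psi$ backward gives $|q-\psi|\lesssim L^m\omega(v,r)$ on all of them. Lagrange interpolation of $q-\psi(v)$ at $m$ nodes spaced $\lfloor L/m\rfloor$ apart now gives
$$|\nabla^l\psi(v)|=|\nabla^lq(v)|\lesssim X/L^l\qquad(1\le l<m).$$

Choose $L=\lceil Cr\rceil$, with the constant $C$ large enough that the resulting coefficient of $\mu(v)$ in the error of (10) is at most one. Then
$$c(G)\ge\psi(v)-\mu(v)-O(\Gamma_{v,r}(c))\ge\alpha(v)-O(\Gamma_{v,r}(c))\ge\beta(c)-O(\Gamma_{v,r}(c)).$$
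Negative atoms are symmetric.

Subtracting $G$ from the intervals replaces $\beta(c)$ by $\beta(c)-c(G)$. So the inequality in $(P_j)$ now holds for atoms. By Lemma 4, it holds for every admissible $c$ that does not have order $k$. If $c$ has order $k$, it follows from $(P_{j+1})$ and $|c(G)|\lesssim\|c\|_{z,U}$. □

**Theorem 1.** *If $U$ is $\kappa$-regular and (5) holds, there is a function $g$ with $a_v\le g(v)\le b_v$ and $|\nabla^kg(v)|\le C(k,\kappa)\,U(v)$ for all $v\in V$.*

*Proof.* If $c$ has order $k$ and is supported on $\{v\ge z\}$, then $\varphi_c$ vanishes outside $\{w>z\}$. So (5) gives $(P_k)$. After $k$ applications of Lemma 5, we have $(P_0)$ and $|\nabla^kg|\lesssim U$.

Apply $(P_0)$ to $c(h)=\pm h(v)$ in the cone $(v,1)$. It shows that $g(v)$ is within $O(U(v))$ of its original interval. By (2), clipping changes $\nabla^kg$ by $O(U)$. □

**Theorem 2.** *If $d>2^kf$, there is a central online rule, independent of $N$, whose inflation for every $N$ is at most*
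$$C(k,p)\Big(\frac d{d-2^kf}\Big)^{1/p}.$$

*Proof.* Let $V$ consist of a chain at dates $1-k,\dots,0$, on which all members are zero, followed by all finite histories of reports. Each member is a function on this tree, equal to zero above the root. Let $[a_v,b_v]$ be the central range at $v$. Put $d_0=d-2^kf$ and
$$u(v)=\Big(\frac1{d_0}\sum_i|\nabla^kx_i(v)|^p\Big)^{1/p},$$
with a maximum when $p=\infty$.

Let $\mathcal Mu(v)=\sup_LL^{-1}\sum_{i<L}u(v_{-i})$. The Hardy–Littlewood inequality [14] says that $\mathcal M$ has $\ell^p$ norm at most $p'=p/(p-1)$ on every initial segment of a branch. Define
$$U=\sum_{l\ge0}(2p')^{-l}\mathcal M^lu.$$
Then $U\ge u$ and $\mathcal MU\le2p'U$, so $U$ is $2p'$-regular. Also $\|U\|_p\le2\|u\|_p$ on every such segment.

To check (5), let $c$ have order $k$ and at most $2^k$ nodes. At each node with $c_v>0$, discard the members below $a_v$. At each node with $c_v<0$, discard those above $b_v$. At least $d_0$ members survive, and each survivor satisfies
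$$\beta(c)\le c(x_i)\le\sum_w|\varphi_c(w)|\,|\nabla^kx_i(w)|.$$
Averaging over the survivors bounds $\beta(c)$ by $\sum_wu(w)|\varphi_c(w)|$, which gives (5).

The rule outputs the function $g$ of Theorem 1 at the current history. It is central and vanishes on the initial chain. Finally,
$$\|\nabla^kg\|_p\le C\|u\|_p=C(d/d_0)^{1/p}\,\mathcal R(x).\qquad\square$$

## 5 OCTAVE with Faulty Members

The bound (1) charges for the roughness of every member. When a bound for the sound members is known, the others can be ignored entirely.

Say that a rule **masks $f$ faults with constant $C$** if the following holds. Whenever a set $I$ of $d-f$ members has $|\nabla^kx_i|\le1$ at all dates, the output satisfies
$$\min_{i\in I}x_i\le g\le\max_{i\in I}x_i,\qquad|\nabla^kg|\le C.$$
The rule is not told $I$.

**Theorem 3.** *If $d>2^kf$, an online rule masks $f$ faults with a constant depending only on $k$.*

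*Proof.* At history $v$, let $E(v)$ be the set of members that have already violated the bound. Restrict the tree to histories with $|E(v)|\le f$, and take $U=1$ on it. Form $[a_v,b_v]$ by removing $E(v)$ and then trimming $f-|E(v)|$ members from each end. This interval lies within the range of every admissible $I$.

In checking (5), discard $E(v)$ at each support node, as well as the remaining members on the wrong side of the interval. This removes at most $f$ members per node, so some member survives. It has $|\nabla^kx_i|\le1$ wherever $\varphi_c\ne0$. Thus (5) holds and Theorem 1 applies. □

## 6 Optimality and the Effect of Restart

We now iterate Example 1. The adversary keeps the aggregate in disagreement with all but a few members about one difference. In each phase it lowers the order of that difference by one and halves the number of exceptions.

**Theorem 4.** *Let $k\ge2$, $\nu=1-1/p$ and $d_0=\max(d-2^kf,0)$. Every central rule with restart depth $T$ has inflation*
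$$\Lambda\ge c(k,p)\min\left\{\Big(\frac d{d_0}\Big)^{1/p},\ \Big(\frac N{T+1}\Big)^{\nu/(k-1+\nu)}\right\},$$
*where $c(k,p)>0$ and the first term is read as $\infty$ when $d_0=0$.*

*Proof.* Constants here depend on $k$ and $p$. Let $Z$ be the minimum divided by $k+3$. Identical members show that $\Lambda\ge1$, so we may assume $Z\ge1$.

*Scales.* Put $\tau=T+1$ and use the time variable $s=k+(n-N)/\tau$. Let $D$ be the forward difference with unit step in $s$. Define
$$\varepsilon=Z^{-(k-1+\nu)},\qquad R_0=1,\qquad R_j=Z^{\frac{k-2+\nu}{k-1-j+\nu}}\ \ (1\le j<k),\qquad R_k=\varepsilon^{-1/\nu}.$$
Then $Z=R_1\le\dots\le R_k$ and $3R_k+k\le N/\tau$. Measure a sequence $y$ by $[y]=\tau^{k-1/p}\|\nabla^ky\|_p$.

The adversary acts in phases $j=k,\dots,1$. In phase $j$, it adds to each member a bounded multiple of $s^{j-1}H(2+s/R_j)$. This function vanishes for $s\le-2R_j$ and equals $s^{j-1}$ for $s\ge-R_j$. Its $k$-th derivative is $O(R_j^{j-1-k})$ in between and zero elsewhere. Its measure is therefore $O(R_j^{-(k-j+\nu)})=O(\varepsilon)$.

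In phase $k-1$, the adversary may also add $s^{k-1}H(2+s/R_{k-1})$ to $d_0$ spare members. This has measure $O(R_{k-1}^{-\nu})=O(\varepsilon Z)$ for each of them. Since $Z\le(d/d_0)^{1/p}$, every resulting ensemble has $\tau^{k-1/p}\mathcal R(x)\lesssim\varepsilon$. Hence $[g]\lesssim\Lambda\varepsilon$.

*Drift.* Let $Q_n$ be the polynomial in $s$, of degree less than $k$, that agrees with $g$ at dates $n-k+1,\dots,n$. For $0\le j<k$, let $n_j$ be the last date with $s\le-3R_j$. The polynomial $Q_{n_j}$ depends only on reports with $s<-3R_j+1\le-2R_j$. It is thus unaffected by phase $j$ and all later phases, and the adversary may use it to choose them.

For $n_j\le n\le N$ and $0\le s\le k$, equation (3) and Hölder's inequality give

$$|D^j(Q_n-Q_{n_j})(s)|\lesssim[g]\,R_j^{k-1-j+\nu}\lesssim\Lambda/Z.\tag{11}$$

*First phase.* Set aside the $d_0$ spare members, and divide the rest into two groups of size at most $2^{k-1}f$. In phase $k$, raise one group to $s^{k-1}$ and leave all other members at zero. Choose $P\in\{0,s^{k-1}\}$ with $|D^{k-1}(Q_{n_{k-1}}-P)|\ge1/2$. The spare members receive $P$ during phase $k-1$.

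Let $P_i$ be the polynomial that member $i$ would equal for $s\ge0$, given the additions chosen so far. We maintain a set $E_j$ of at most $2^jf$ members and an integer $s_j\in[0,k-1-j]$ such that

$$D^j(P_i-P)(s_j)=0\qquad(i\notin E_j).\tag{12}$$

Put $w_j=|D^j(Q_{n_j}-P)(s_j)|$. Initially $s_{k-1}=0$, the set $E_{k-1}$ is the group that differs from $P$, and $w_{k-1}\ge1/2$.

*Halving.* For $j\ge1$, split $E_j$ into sets $E^0,E^1$ of size at most $2^{j-1}f$. Choose the multiples of $s^{j-1}$ in phase $j$ so that, for $e=0,1$,
$$D^{j-1}(P_i-P)(s_j+e)=0\qquad(i\notin E^e).$$
For $i\in E_j$, this is a single condition. For $i\notin E_j$, the two conditions coincide by (12). The required multiples are bounded, by induction on the phases.

Now choose $e\in\{0,1\}$ to maximize $|D^{j-1}(Q_{n_{j-1}}-P)(s_j+e)|$. Set $s_{j-1}=s_j+e$ and $E_{j-1}=E^e$. Then (12) holds for $j-1$, and (11) gives
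$$w_{j-1}\ge w_j/2-O(\Lambda/Z).$$

*Last step.* At $s_0$, all but at most $f$ members equal $P(s_0)$. Centrality forces $g$ to take this value. Applying (11) at that date gives $w_0\lesssim\Lambda/Z$. The recursion gives $w_0\ge2^{-k}-O(\Lambda/Z)$. Hence $\Lambda\gtrsim Z$. □

For $k\ge2$, the theorem has four consequences.

1. **Restart does not move the threshold.** If $d\le2^kf$, the ratio of squared $\ell^2$ roughness is at least of order $(N/(T+1))^{2/(2k-1)}$ in the worst case. It is unbounded whenever $T=o(N)$. If $d>2^kf$ and $T=o(N)$, Theorem 2 is optimal up to its constant as $N\to\infty$.
2. **Theorem 3 is sharp.** Take $p=\infty$ and $d\le2^kf$. Scale the ensembles above by a common factor so that every member obeys the unit bound. A masking rule is central on these ensembles, because any $d-f$ members form an admissible set. The same proof shows that its constant is at least of order $(N/(T+1))^{1/k}$.
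3. **The number $2^k$ in Theorem 1 is sharp.** With $2^k-1$ in its place, the proof of Theorem 2 would give bounded inflation for $d=2^k$ and $f=1$.
4. **Randomization does not help.** The expected output of a randomized central rule is central and has the same restart depth. By convexity, its roughness is at most the expected roughness.

## 7 Conclusion

An online aggregate can stay in the central range and preserve smoothness of order $k$ exactly when the ensemble has more than $2^kf$ members. Above this threshold no backtracking is needed. At or below it, backtracking over a vanishing fraction of the record does not suffice.

OCTAVE is defined through suprema over hypothetical histories, and we do not claim an efficient implementation. Finding one remains open, as does determining the best constants and the exact growth of the inflation below the threshold.
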